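\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf E}
\newcommand{\M}{\mathbf M}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ep}{\varepsilon_n}
\newcommand{\nn}{\mathfrak n}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\C}{\mathcal C}
\newcommand{\pf}{\noindent{\bf Proof. }}

\begin{document}
\title{Power Loss for Inhomogeneous Poisson Processes without Cram\'er's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the score test for the intensity of an inhomogeneous Poisson process against contiguous one-sided alternatives. Under a Cram\'er type condition its power loss is known to be proportional to the squared statistical curvature. We determine the loss with no arithmetic condition on the score. In general it contains an additional oscillating term, and for regular curved models we give a necessary and sufficient condition for this term to vanish. We also find all loss functions which cannot be improved by any sequence of tests. For a lattice score the randomized score test can be improved at every local alternative.
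\end{abstract}

\section{Introduction}

Suppose that a Poisson process $X^{(n)}$ is observed on a set $\mathbb A_n\subset\R^d$. Its intensity $S(\vartheta,x)$ is positive and integrable, and may depend on $n$. The real parameter $\vartheta$ is unknown, and the hypotheses are
$$
\mathcal H_0:\ \vartheta=\vartheta_0,\qquad \mathcal H_1:\ \vartheta>\vartheta_0 .
$$
Put $\nu_n({\rm d}x)=S(\vartheta_0,x)\dd x$ and $I_n(f)=\int f\dd(X^{(n)}-\nu_n)$. Norms, inner products and orthogonality refer to $L^2(\nu_n)$, and dots denote derivatives in $\vartheta$. The score statistic is
$$
\Delta_n=I_n(f_n),\qquad f_n(x)=\varphi_n\frac{\dot S(\vartheta_0,x)}{S(\vartheta_0,x)},
$$
where $\varphi_n\to0$ is the positive number for which $\|f_n\|=1$.

Let $\nn$ be the standard Gaussian density and $z=z_\alpha$ its upper $\alpha$-quantile, $0<\alpha<1$. For any thresholds $c_n\to z$ and any $\varpi_n\in[0,1]$ we consider the score test
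$$
\phi_n^*=\chi_{\{\Delta_n>c_n\}}+\varpi_n\,\chi_{\{\Delta_n=c_n\}}
$$
and denote its size by $\alpha_n$. The power of a test $\phi_n$ at $\vartheta_u=\vartheta_0+\varphi_nu$ is written $\beta_n(u,\phi_n)$. Let $\tilde\phi_n$ be the Neyman--Pearson test of the same size $\alpha_n$ against $\vartheta_u$. The {\sl power loss} is the limit of
$$
r_n(u)=\ep^{-2}\bigl(\beta_n(u,\tilde\phi_n)-\beta_n(u,\phi_n^*)\bigr),\qquad u>0,
$$
where $\ep\to0$ is a rate attached to the model, typically $n^{-1/2}$.

Fazli \cite{Fa} obtained from Edgeworth expansions that
\begin{equation}\label{classical}
\lim_{n\to\infty}r_n(u)=\frac{u^3\,\nn(u-z)}8\,J .
\end{equation}
Here $J=\lim\ep^{-2}J_n$, and
\begin{equation}\label{Jn}
J_n=\|q_n\|^2-\langle q_n,f_n\rangle^2,\qquad
q_n=\varphi_n^2\,\partial_\vartheta^2\ln S(\vartheta_0,\cdot),
\end{equation}
is the square of Efron's statistical curvature \cite{Ef}. That theorem assumes four derivatives, bounds on fifth moments and the Cram\'er type condition
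\begin{equation}\label{cramer}
\inf_{c_0/(2\ep)<t<1/(2\ep^2)}\int\sin^2(tf_n)\dd\nu_n\ge\frac52\ln\ep^{-1},
\end{equation}
with $c_0>0$, together with its analogues for the log-likelihood ratio and under the alternative.

For independent observations formula \eqref{classical} is classical; see Pfanzagl and Wefelmeyer \cite{PW} and Kumon and Amari \cite{KA}, who also rely on Edgeworth expansions. The idea of working only on the set where the two tests disagree comes from Bickel, Chibisov and van Zwet \cite{BCZ}, and was developed into general formulas for the loss by Chibisov \cite{Ch} and Bening \cite{Be}. Bening and Korolev \cite{BK} gave sufficient conditions for such a formula which do not include Cram\'er's condition. In the case of the sign test for the Laplace law \cite{KB} the statistic is lattice, but its step $n^{-1/2}$ is negligible compared with its distance $n^{-1/4}$ from the normalized log-likelihood ratio. In a smooth model with a lattice score these two scales are of the same order. We know of no earlier result on the loss in that situation, and of no necessary condition for \eqref{classical}. The later study of tests for regular Poisson models in \cite{DKY} concerns limit powers.

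Our purpose is to find the loss without any condition of the type \eqref{cramer}. We use only a second order expansion of $\ln S$ in $L^2$ and mild conditions on the size of the jumps. All of them follow from the hypotheses of \cite{Fa} (see Appendix). Theorem~\ref{main} gives an explicit formula for all limit points of $r_n$. Theorem~\ref{iff} shows that \eqref{classical} holds as soon as
\begin{itemize}
\item[$\mathcal R.$] $\displaystyle\inf_{a\le t\le b}\int\sin^2(tf_n/\ep)\dd\nu_n\to\infty$ for all $0<a<b<\infty$,
\end{itemize}
and that $\mathcal R$ is also necessary when $J>0$ and the curvature term satisfies Lindeberg's condition. When $\mathcal R$ fails, the loss can be smaller or larger than \eqref{classical}, and $r_n(u)$ need not converge. Finally, Theorem~\ref{complete} is a complete class theorem of the kind proved in \cite{PW} for continuous distributions and statistics with a stochastic expansion. Here it covers all tests and needs no arithmetic condition.

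\section{Preliminaries}

Expectations $\E$ are taken under $\mathcal H_0$, and $C$ denotes constants which do not depend on $n$. We use the following standard formulas (see, e.g., \cite{Ku}). With
$\ell_{n,u}=\ln\bigl(S(\vartheta_u,\cdot)/S(\vartheta_0,\cdot)\bigr)$, the likelihood ratio is
\begin{equation}\label{LR}
Z_n(u)=\exp\bigl\{I_n(\ell_{n,u})-A_n(u)\bigr\},\quad
A_n(u)=\int(e^{\ell_{n,u}}-1-\ell_{n,u})\dd\nu_n .
\end{equation}
For real $f\in L^2(\nu_n)$ we have $\E e^{iI_n(f)}=\exp\int(e^{if}-1-if)\dd\nu_n$. The modulus of this number is $e^{-\psi_n(f)}$, where
$$
\psi_n(f)=\int(1-\cos f)\dd\nu_n=\tfrac12\|e^{if}-1\|^2\le\tfrac12\|f\|^2 .
$$
The triangle inequality gives
\begin{equation}\label{sub}
\tfrac12\psi_n(f)-\tfrac12\|\rho\|^2\le\psi_n(f+\rho)\le2\psi_n(f)+2\psi_n(\rho).
\end{equation}
If $W=I_n(b)-y$ with $y\in\R$, two differentiations of the characteristic function and the Cauchy--Schwarz inequality yield
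\begin{align}
\E W^2e^{iI_n(f)}&=\Bigl\{\int b^2e^{if}\dd\nu_n+\Bigl(\int b(e^{if}-1)\dd\nu_n-y\Bigr)^2\Bigr\}\,\E e^{iI_n(f)},\label{second}\\
\bigl|\E W^2e^{iI_n(f)}\bigr|&\le C(\|b\|^2+y^2)\,e^{-\psi_n(f)/2}.\label{secondb}
\end{align}

We call $b_n$ a {\sl Lindeberg sequence} if $\|b_n\|=O(1)$ and $\|b_n\chi_{\{|b_n|>\delta\}}\|\to0$ for each $\delta>0$. Then $\|e^{ib_n}-1-ib_n\|\to0$ and $\E e^{iI_n(b_n)}=e^{-\|b_n\|^2/2}+o(1)$. If moreover $\rho_n\perp b_n$ and $\|\rho_n\|=O(1)$, then
\begin{equation}\label{indep}
\E e^{iI_n(b_n+\rho_n)}=e^{-\|b_n\|^2/2}\,\E e^{iI_n(\rho_n)}+o(1).
\end{equation}
Indeed, the cross term in the exponent is
$$
\int(e^{ib_n}-1)(e^{i\rho_n}-1)\dd\nu_n=i\int b_n(e^{i\rho_n}-1-i\rho_n)\dd\nu_n+o(1),
$$
and the last integral is at most $\delta\|\rho_n\|^2+2\|b_n\chi_{\{|b_n|>\delta\}}\|\,\|\rho_n\|$ in modulus.

Put $\nu_{n,u}({\rm d}x)=S(\vartheta_u,x)\dd x$. The following conditions are assumed from now on, for some $\ep\to0$.
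\begin{itemize}
\item[$\C_1.$] For some $\omega_0>0$,
$\ \liminf_n\int_{\{|f_n|\le\ep/\omega_0\}}f_n^2\dd\nu_n>0$.
\item[$\C_2.$] There are functions $g_n\perp f_n$ with $\|g_n\|^2\to J<\infty$ and, for each $u>0$, numbers $a_n(u)\to u$ such that
$$
\bigl\|\ell_{n,u}-a_n(u)f_n-\tfrac12u^2\ep g_n\bigr\|=o(\ep).
$$
\item[$\C_3.$] For all $u>0$ and $\delta>0$,
$$
\int_{\{|f_n|+|\ell_{n,u}|>\delta\}}(f_n^2+\ell_{n,u}^2)\dd(\nu_n+\nu_{n,u})=o(\ep^2).
$$
\end{itemize}
Condition $\C_1$ holds if $\int|f_n|^3\dd\nu_n=O(\ep)$, and $\C_3$ holds if $f_n$ and $\ell_{n,u}$ tend to zero uniformly. In smooth models $\ep g_n=q_n-\langle q_n,f_n\rangle f_n$, so that $J$ is the constant in \eqref{classical}.

By $\C_3$, $f_n$ is a Lindeberg sequence, and hence $\alpha_n\to\alpha$. By $\C_2$,
\begin{equation}\label{bnu}
\ell_{n,u}=a_n(u)(f_n+\ep b_{n,u}),\qquad\|b_{n,u}-\tfrac u2g_n\|\to0 .
\end{equation}
Any sequence with $\|b_n-sg_n\|\to0$ for some $s\in\R$ satisfies
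\begin{equation}\label{negl}
\int_{\{|f_n|+\ep|b_n|>\delta\}}b_n^2\dd\nu_n\to0\qquad\text{for all }\delta>0 .
\end{equation}
For $b_n=b_{n,u}$ this follows from $\C_3$, because $\ep|b_{n,u}|\le C(|f_n|+|\ell_{n,u}|)$. In general $b_n=(2s/u)b_{n,u}+\rho_n$ with $\|\rho_n\|\to0$, and at each point either $|b_n|\le C|b_{n,u}|$ or $|b_n|\le C|\rho_n|$.

\begin{lemma}\label{cf}
There is $c>0$ such that, for large $n$, $\psi_n(tf_n)\ge ct^2$ whenever $|t|\le\omega_0/\ep$. For every $B>0$,
$$
\int_{|t|\le B/\ep}e^{-\psi_n(tf_n)/4}\dd t=O(1).
$$
\end{lemma}
\pf The first claim follows from $\C_1$, since $1-\cos x\ge x^2/3$ for $|x|\le1$. Cover the range of integration by a bounded number of closed intervals of length $\omega_0/\ep$. If $t_*$ minimizes $\psi_n(tf_n)$ on one of them, then on that interval
$c(t-t_*)^2\le\psi_n((t-t_*)f_n)\le4\psi_n(tf_n)$ by \eqref{sub}. \qed

\medskip
The loss comes from a neighborhood of width $\ep$ of the threshold. We therefore put
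$$
Y_n=\frac{\Delta_n-c_n}{\ep},\qquad V_n=I_n(g_n),\qquad \M_n[\,\cdot\,]=\frac{\E[\,\cdot\,]}{\ep\,\nn(z)} .
$$
Fix an even, strictly positive probability density $\kappa$ in the Schwartz class whose transform $\hat\kappa(\omega)=\int e^{-i\omega x}\kappa(x)\dd x$ vanishes for $|\omega|\ge\omega_0$. It can be obtained by convolving $\nn$ with the square of a suitable even band-limited function.

\begin{lemma}\label{conc}
For every $B$ there is $C$ such that for large $n$, all $b,\rho\in L^2(\nu_n)$ with $\|\rho\|\le B$ and all $a,y\in\R$, the variable $W=I_n(b)-y$ satisfies
\begin{align}
\M_n\bigl[W^2;\,|Y_n+I_n(\rho)-a|\le1\bigr]&\le C(\|b\|^2+y^2),\label{c1}\\
\M_n\Bigl[\frac{|W|}{1+(Y_n+I_n(\rho)-a)^2}\Bigr]&\le C(\|b\|+|y|).\label{c2}
\end{align}
\end{lemma}
\pf By Fourier inversion, $\M_n[W^2\kappa(Y_n+I_n(\rho)-a)]$ equals
\begin{equation}\label{inv}
\frac1{2\pi\nn(z)}\int\hat\kappa(\ep t)\,e^{-it(c_n+\ep a)}\,\E\bigl[W^2e^{itI_n(f_n+\ep\rho)}\bigr]\dd t .
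\end{equation}
By \eqref{sub}, \eqref{secondb} and Lemma~\ref{cf}, the integrand is bounded by $C(\|b\|^2+y^2)e^{-ct^2/4}$. Since $\kappa>0$, this proves \eqref{c1}. For \eqref{c2}, apply the Cauchy--Schwarz inequality on each unit interval, use \eqref{c1} for $W$ and for the constant $1$, and sum. \qed

\section{Local Limit Theorem}

We now describe the joint law of $(Y_n,V_n)$ under $\M_n$. Local limits which are a lattice blurred by a random shift were found by Dolgopyat \cite{Do} for sums of independent vectors and by Dolgopyat and Sarig \cite{DS} for Markov chains. The resonances and stable subsequences below are analogues of the co-range and the hereditary arrays of \cite{DS}. The use of band-limited test functions is standard \cite[Ch.~10]{Br}.

Call $\omega\in\R$ a {\sl resonance} of a subsequence if along it there are $t_n$ with
$$
\ep t_n\to\omega,\qquad\psi_n(t_nf_n)=O(1).
$$
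By compactness, $\mathcal R$ means that no subsequence has a nonzero resonance. The resonances of a subsequence form a group by \eqref{sub}, and none satisfies $0<|\omega|<\omega_0$ by Lemma~\ref{cf}. So this group is either $(2\pi/h)\Z$ with $0<h\le2\pi/\omega_0$, or $\{0\}$, in which case we put $h=0$. We call $h$ the {\sl span}. Passing to a further subsequence can only enlarge the group, and a strictly increasing chain of such groups is finite. Hence every subsequence contains a {\sl stable} one, whose group cannot be enlarged in this way.

Take a stable subsequence with $h>0$, and $t_n$ corresponding to $\omega=2\pi/h$. Write $t_nf_n/2\pi$ as the sum of an integer valued function $m_n$ and a remainder of modulus at most $1/2$. The norm of the remainder is bounded because $\psi_n(t_nf_n)$ is. Subtracting its projection on $f_n$ from both sides, we get
\begin{equation}\label{lattice}
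f_n/h_n=m_n+w_n,\qquad h_n/\ep\to h,\qquad w_n\perp f_n,\qquad\|w_n\|=O(1).
\end{equation}
Since $\int m_n\dd X^{(n)}$ is an integer, there are constants $\theta_n\in[0,1)$ such that
$$
(\Delta_n-c_n)/h_n\equiv\xi_n\pmod 1,\qquad\xi_n=I_n(w_n)+\theta_n .
$$
If $h=0$ we put $w_n=0$ and $\xi_n=0$.

A stable subsequence is called {\sl regular} if $(\xi_n,V_n)$ converges in law to a vector $(\xi,V)$ and the measures $\M_n[\phi_n^*;(Y_n,V_n)\in\cdot\,]$ converge vaguely. The vectors are bounded in $L^2$, and the measures are locally bounded by \eqref{c1}. Thus {\sl every subsequence contains a regular one}. Note that $\E V^2\le J$, and that $V\sim\mathcal N(0,J)$ if $g_n$ is a Lindeberg sequence. Define a measure $\M$ on $\R^2$ by
$$
\M[H]=h\sum_{j\in\Z}\E H\bigl(h(j+\xi),V\bigr)\quad(h>0),\qquad
\M[H]=\int\E H(x,V)\dd x\quad(h=0).
$$

\begin{theorem}\label{llt}
For each regular subsequence there is a measurable function $\varpi:\R\to[0,1]$ such that, for all continuous $H$ with compact support,
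$$
\M_n[H(Y_n,V_n)]\to\M[H],\qquad\M_n[\phi_n^*H(Y_n,V_n)]\to\M[\phi H],
$$
where $\phi(x,v)=\chi_{\{x>0\}}+\varpi(v)\chi_{\{x=0\}}$.
\end{theorem}
\pf As $\kappa>0$, it suffices for the first claim, by L\'evy's continuity theorem, to treat $H(x,v)=\kappa(x)e^{i\sigma x+i\tau v}$. In this case
$$
\M_n[H(Y_n,V_n)]=\frac1{2\pi\nn(z)}\int\hat\kappa(\ep t-\sigma)\,\E e^{it(\Delta_n-c_n)+i\tau V_n}\dd t .
$$
The integral is over a range $|t|\le B/\ep$, and by \eqref{sub} the integrand is bounded by $Ce^{-\psi_n(tf_n)/2}$. Consider the intervals
$$
t=2\pi j/h_n+s,\qquad|s|\le\omega_0/(3\ep),\qquad j\in\Z,
$$
keeping only the one centered at $0$ if $h=0$. They are disjoint for large $n$, and only boundedly many meet the range. On the rest of the range $\inf\psi_n(tf_n)\to\infty$, since otherwise a further subsequence would have a new resonance. By Lemma~\ref{cf} this part contributes $O(e^{-\inf\psi_n/4})=o(1)$.

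On the $j$th interval $\psi_n(tf_n)=\psi_n(sf_n+2\pi jw_n)\ge cs^2/2-C$. For fixed $s$, by \eqref{indep},
$$
\E e^{it(\Delta_n-c_n)+i\tau V_n}=\E e^{is(\Delta_n-c_n)+2\pi ij\xi_n+i\tau V_n}
\to e^{-isz-s^2/2}\,\E e^{2\pi ij\xi+i\tau V}.
$$
Dominated convergence gives the limit $\sum_j\hat\kappa(2\pi j/h-\sigma)\,\E e^{2\pi ij\xi+i\tau V}$ if $h>0$, which is $\M[H]$ by Poisson summation. If $h=0$ it gives $\hat\kappa(-\sigma)\E e^{i\tau V}=\M[H]$.

The limit of the measures weighted by $\phi_n^*$ is dominated by $\M$. It equals $\M$ on the open set $\{x>0\}$ and vanishes on $\{x<0\}$. Its density on the line $x=0$ defines $\varpi$. \qed

\section{Power Loss}

Fix a regular subsequence. With $\{x\}$ the fractional part of $x$, put
$$
p(x)=\frac{\{x\}(1-\{x\})}2,\qquad
\zeta=\begin{cases}\frac12-\{\xi\},&\xi\notin\Z,\\[2pt] \varpi(V)-\frac12,&\xi\in\Z.\end{cases}
$$
For real $u,y$ write $w=uV/2-y$ and define
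\begin{align}
K(u,y)&=\frac{u^2J}8+\frac{y^2}2+h^2\,\E\Bigl[p\Bigl(\xi+\frac wh\Bigr)-p(\xi)-\zeta\,\frac wh\Bigr],\label{K}\\
G(u)&=\min_{y\in\R}K(u,y).\nonumber
\end{align}
The last term of \eqref{K} is omitted if $h=0$. Its modulus is at most $h^2/8+h|u|\sqrt J/4+h|y|/2$. Hence $K(u,y)\to\infty$ as $|y|\to\infty$, and
\begin{equation}\label{Gbound}
|G(u)-u^2J/8|\le h\bigl(h+|u|\sqrt J\bigr)/4 .
\end{equation}

\begin{theorem}\label{main}
Assume $\C_1$--$\C_3$. Along every regular subsequence, for all $u>0$,
$$
\lim r_n(u)=u\,\nn(u-z)\,G(u).
$$
\end{theorem}

The proof rests on two lemmas. For $u,y\in\R$ we say that $W_n$ is {\sl of type} $(u,y)$ if
$$
W_n=I_n(b_n)-y_n,\qquad\|b_n-\tfrac u2g_n\|\to0,\qquad y_n\to y .
$$
Let $T_n(W)=(Y_n+W)_+-\phi_n^*\cdot(Y_n+W)$. This is a nonnegative convex function of $W$.

\begin{lemma}\label{key}
If $W_n$ is of type $(u,y)$, then $\M_n[T_n(W_n)]\to K(u,y)$.
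\end{lemma}
\pf We split $x_+$ into a smooth part, which is insensitive to the resonances, and a localized part:
$$
F(x)=\int(x-t)_+\kappa(t)\dd t,\qquad D(x)=x_+-F(x).
$$
Then $F''=\kappa$, the function $D$ is Lipschitz, and $|D|+|D'|\le C/(1+x^2)$ for $x\neq0$. Since $\phi_n^*Y_n=(Y_n)_+$, we have $T_n=T_n^{(1)}+T_n^{(2)}$, where
\begin{align*}
T_n^{(1)}(W)&=F(Y_n+W)-F(Y_n)-WF'(Y_n)=\int_0^1(1-\theta)W^2\kappa(Y_n+\theta W)\dd\theta,\\
T_n^{(2)}(W)&=D(Y_n+W)-D(Y_n)-W\bigl(\phi_n^*-F'(Y_n)\bigr).
\end{align*}

{\sl The smooth part.} Apply \eqref{inv} with $\rho=\theta b_n$ and $a=\theta y_n$. Fix $t$ and $\theta$, and put $f=t(f_n+\ep\theta b_n)$. Then $\E e^{iI_n(f)}\to e^{-t^2/2}$, and $\int b_n^2e^{if}\dd\nu_n\to u^2J/4$ by \eqref{negl}. Moreover $\|e^{if}-1-itf_n\|\to0$ and $\langle b_n,f_n\rangle\to0$, so that $\int b_n(e^{if}-1)\dd\nu_n\to0$. By \eqref{second} the expectation in \eqref{inv} tends to $(u^2J/4+y^2)e^{-t^2/2}$. The bound on the integrand of \eqref{inv} is uniform in $\theta$, and therefore
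$$
\M_n[T_n^{(1)}(W_n)]\to u^2J/8+y^2/2 .
$$

{\sl The localized part.} Let $W_n^0=uV_n/2-y$ and $U_n=W_n-W_n^0$. Then
$$
\bigl|T_n^{(2)}(W_n)-T_n^{(2)}(W_n^0)\bigr|\le\frac{C|U_n|}{1+Y_n^2}+\int_0^1\frac{C|U_n|\dd\theta}{1+(Y_n+W_n^0+\theta U_n)^2}.
$$
By \eqref{c2} we may replace $W_n$ by $W_n^0$. Now $T_n^{(2)}(W_n^0)$ has the form $H_1(Y_n,V_n)+\phi_n^*H_2(Y_n,V_n)$ with fixed continuous $H_1,H_2$. Its modulus is at most $C(\Omega_0+\Omega_{u/2})(Y_n,V_n)$, where
$$
\Omega_s(x,v)=\frac{1+|v|}{1+(x+sv)^2}.
$$
Summing \eqref{c1} over unit intervals shows that, for $A\ge1$, the $\M_n$-integral of $\Omega_s$ outside the compact set $\{|v|\le A,\ |x+sv|\le A\}$ is at most $C/A$. The same bound then holds for $\M$. So Theorem~\ref{llt} applies after truncation, and $\M_n[T_n^{(2)}(W_n)]$ tends to
\begin{equation}\label{loc}
\M\bigl[D(x+\tfrac u2v-y)-D(x)-(\tfrac u2v-y)(\phi(x,v)-F'(x))\bigr].
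\end{equation}

If $h=0$, integration in $x$ shows that \eqref{loc} is zero. Let $h>0$. Since $2\pi/h\ge\omega_0$, Poisson summation gives $h\sum_j\kappa(x+jh)=1$. The periodic functions $h\sum_jD(x+jh)$ and $h^2p(x/h)$ thus have the same second derivative $h\sum_j\delta_{jh}-1$, and differ by a constant. Differentiating, we obtain
$$
h\sum_j\bigl[\phi(h(j+\xi),V)-F'(h(j+\xi))\bigr]=h\zeta .
$$
For $\xi\in\Z$ this sum is the left derivative $-h/2$ plus $h\varpi(V)$. Hence \eqref{loc} is the last term of \eqref{K}. \qed

\medskip
By Lemma~\ref{key}, $K$ is nonnegative and jointly convex, and $K(0,0)=0$. So $G$ is nonnegative and convex on $\R$, and $G(0)=0$.

Next we pass to the likelihood ratio. Fix $u>0$ and write $a_n=a_n(u)$. We have $\|\ell_{n,u}\|\to u$, and $0\le e^x-1-x\le x^2(1+e^x)/2$, so $\C_3$ gives $A_n(u)\to u^2/2$. For a sequence $y_n\to y$ put
$$
k_n(y_n)=e^{a_n(c_n+\ep y_n)-A_n(u)},\quad R_n=Y_n+I_n(b_{n,u})-y_n,\quad
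\tilde R_n=\frac{e^{a_n\ep R_n}-1}{a_n\ep}.
$$
By \eqref{LR} and \eqref{bnu},
\begin{equation}\label{Zk}
Z_n(u)-k_n(y_n)=\ep\,a_nk_n(y_n)\,\tilde R_n,\qquad a_nk_n(y_n)\,\nn(z)\to u\,\nn(u-z).
\end{equation}

\begin{lemma}\label{lin}
Let $N_n$ be the maximum of the moduli of finitely many sequences, each of some type, and let $U_n$ be of type $(0,0)$. Then
$$
\M_n\bigl[|U_n|+|\tilde R_n-R_n|;\ |Y_n|\le N_n\bigr]\to0 .
$$
\end{lemma}
\noindent The proof is given in the Appendix.

\medskip
\noindent{\bf Proof of Theorem~\ref{main}.} By the Neyman--Pearson lemma,
$\beta_n(u,\tilde\phi_n)=\min_{k>0}\{k\alpha_n+\E(Z_n(u)-k)_+\}$. Hence $r_n(u)=\min_{k>0}L_n(k)$, where
$$
L_n(k)=\ep^{-2}\,\E\bigl[(Z_n(u)-k)_+-\phi_n^*\cdot(Z_n(u)-k)\bigr].
$$
Take $W_n=R_n-Y_n$, which is of type $(u,y)$. On $\{|Y_n|>|W_n|\}$ both $R_n$ and $\tilde R_n$ have the sign of $Y_n$, so the function $t\mapsto t_+-\phi_n^*t$ vanishes at both. This function is $1$-Lipschitz. Lemmas~\ref{key} and~\ref{lin} therefore give
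\begin{equation}\label{tilde}
\M_n\bigl[(\tilde R_n)_+-\phi_n^*\tilde R_n\bigr]=\M_n[T_n(W_n)]+o(1)\to K(u,y).
\end{equation}
By \eqref{Zk}, $L_n(k_n(y_n))\to u\,\nn(u-z)K(u,y)$ whenever $y_n\to y$. Since $k_n(0)(1+a_n\ep y)=k_n(y_n)$ for some $y_n\to y$, the convex functions
$$
y\mapsto L_n\bigl(k_n(0)(1+a_n\ep y)\bigr),\qquad y>-1/(a_n\ep),
$$
converge pointwise to $u\,\nn(u-z)K(u,y)$. The limit tends to infinity with $|y|$, so the minima converge as well. \qed

\begin{theorem}\label{iff}
Assume $\C_1$--$\C_3$.
\begin{itemize}
\item[(i)] If $\mathcal R$ holds, then \eqref{classical} holds for all $u>0$.
\item[(ii)] Let $J>0$ and let $g_n$ be a Lindeberg sequence. For every regular subsequence with $h>0$ we have $G(u)\ne u^2J/8$ for all sufficiently large $u$. Consequently, whatever the choice of $\alpha$, $c_n$ and $\varpi_n$, formula \eqref{classical} holds for all $u>0$ if and only if $\mathcal R$ holds.
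\end{itemize}
\end{theorem}
\pf (i) Every regular subsequence has $h=0$, and then $G(u)=u^2J/8$.

(ii) If $\mathcal R$ fails, some regular subsequence has $h>0$, so only the first assertion needs proof. In \eqref{lattice} write $w_n=\mu_ng_n+w_n'$ with $w_n'\perp g_n$. The numbers $\mu_n$ are bounded, as $J>0$. Passing to a further subsequence and using \eqref{indep}, we get $\xi=\mu V+\eta$ with $\eta$ independent of $V\sim\mathcal N(0,J)$. Put $\lambda_j=\E e^{2\pi ij\eta}$. Then
$$
|\lambda_1|=\lim e^{-\psi_n(2\pi w_n')}>0 .
$$
The Fourier series $p(x)=\frac1{12}-\sum_{j\ge1}\frac{\cos2\pi jx}{2\pi^2j^2}$ gives
$$
P_u(x):=\E\,p\Bigl(\xi+\frac{uV}{2h}-x\Bigr)-\frac1{12}
=-\sum_{j\ge1}\frac{q^{j^2}}{2\pi^2j^2}\,{\rm Re}\bigl(\lambda_je^{-2\pi ijx}\bigr),
$$
where $q=\exp\{-2\pi^2J(\mu+u/(2h))^2\}\to0$ as $u\to\infty$. Substituting $y=hx$ in \eqref{K} and putting $x_0=-\E\zeta$, we find constants $B_0,B_1$ such that
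$$
G(u)-\frac{u^2J}8=B_0+B_1u+h^2\Gamma(u),\qquad
\Gamma(u)=\min_x\Bigl\{\frac{(x-x_0)^2}2+P_u(x)\Bigr\}.
$$
Both $P_u'$ and $P_u''$ are $O(q)$ uniformly in $x$. With $\lambda=\lambda_1e^{-2\pi ix_0}\neq0$, Taylor's formula yields
$$
\Gamma(u)=P_u(x_0)-\frac{P_u'(x_0)^2}2+O(q^3)
=-\frac{q\,{\rm Re}\,\lambda+q^2({\rm Im}\,\lambda)^2}{2\pi^2}+O(q^3).
$$
Thus $\Gamma(u)\to0$, but $\Gamma(u)\ne0$ for large $u$. Whether or not $B_0=B_1=0$, the sum $B_0+B_1u+h^2\Gamma(u)$ is nonzero for large $u$. \qed

\medskip
For an exactly lattice score the loss takes a simple form.

\begin{corollary}\label{lat}
Let $J>0$ and let $g_n$ be a Lindeberg sequence. Suppose that along a stable subsequence of span $h>0$ the function $f_n$ takes values in $h_n\Z$, where $h_n/\ep\to h$. Let $c_n$ belong to the lattice carrying $\Delta_n$, and let $\varpi_n\to\varpi$. Then
\begin{equation}\label{Glat}
G(u)=h\min_y\E\Bigl[w_+-\varpi w+\sum_{j\ge1}(|w|-jh)_+\Bigr],\quad w\sim\mathcal N\Bigl(-y,\frac{u^2J}4\Bigr).
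\end{equation}
With $\Psi(x)=\E(u|V|/2-x)_+$ we have, for every $u>0$,
\begin{align*}
G(u)&=h\sum_{j\ge0}\Psi\bigl((j+\tfrac12)h\bigr)<\frac{u^2J}8&&\text{if }\varpi\in\{0,1\},\\
G(u)&=\frac h2\Psi(0)+h\sum_{j\ge1}\Psi(jh)>\frac{u^2J}8&&\text{if }\varpi=\tfrac12 .
\end{align*}
If $0<\varpi<1$, then $G'(0+)=\frac12h\sqrt J\,\nn(z_\varpi)>0$.
\end{corollary}
\pf We can take $w_n=0$ and $\theta_n=0$. Then $\xi=0$ and $\varpi(v)\equiv\varpi$. Formula \eqref{Glat} follows from $\E V^2=J$ and the identity
$$
\frac{w^2}2+h^2p(w/h)=\frac{h|w|}2+h\sum_{j\ge1}(|w|-jh)_+ ,
$$
whose two sides interpolate $w^2/2$ linearly between the points of $h\Z$. For $\varpi=\frac12$ the expression in brackets in \eqref{Glat} is even in $w$. For $\varpi=0$ or $1$ it equals $\sum_{j\ge0}(|w\pm h/2|-(j+\frac12)h)_+$. By convexity the minimum is attained when $w$, respectively $w\pm h/2$, is centered. The resulting sums are the trapezoidal and midpoint approximations of $\int_0^\infty\Psi=u^2J/8$. The inequalities hold because $\Psi$ is strictly convex on $[0,\infty)$.

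Finally, for $0<\varpi<1$ the minimum of $\E[w_+-\varpi w]$ is $\frac12u\sqrt J\,\nn(z_\varpi)$, attained at $y=\frac12u\sqrt Jz_\varpi$. The series in \eqref{Glat} lies between $0$ and $w^2/(2h)$, so it adds only $O(u^2)$. \qed

\medskip
For small $u$ the classical loss is of order $u^3$. In the lattice case it is of order $u^2$ if $0<\varpi<1$, and it is $O(\exp\{-h^2/(2Ju^2)\})$ for the nonrandomized test.

\bigskip
\noindent{\bf Example 1. (Amplitude parameter.)} Let $\mathbb A_n=[0,n]$ and $S(\vartheta,x)=\vartheta S(x)+\lambda$, where $\lambda>0$ and the signal $S(x)$ is bounded, measurable and of period $1$. Suppose that $S(\vartheta_0,\cdot)$ is bounded away from zero and that the signal is not a multiple of an indicator function. Put
$$
\sigma(x)=\frac{S(x)}{\vartheta_0S(x)+\lambda},\qquad A^2=\int_0^1\sigma(x)^2S(\vartheta_0,x)\dd x,\qquad\ep=n^{-1/2}.
$$
Then $f_n=\ep\sigma/A$ and $\ell_{n,u}=\ln(1+uf_n)$. Conditions $\C_1$--$\C_3$ hold with $\ep g_n=\langle f_n^2,f_n\rangle f_n-f_n^2$. Here $g_n\to0$ uniformly, and $J>0$ because $\sigma^2$ is not proportional to $\sigma$. The integral in $\mathcal R$ is $n$ times a continuous function of $t$. Hence \eqref{classical} holds for all $u$ if and only if there is no $a>0$ with $\sigma\in a\Z$ almost everywhere.

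In particular, let $\sigma$ take two nonzero values $\sigma_1,\sigma_2$. Then \eqref{classical} holds exactly when $\sigma_1/\sigma_2$ is irrational. Condition \eqref{cramer} fails for all these signals. Indeed, by Dirichlet's theorem there is an integer $1\le m\le\delta\sqrt n$ such that $m\sigma_2/\sigma_1$ is within $1/(\delta\sqrt n)$ of an integer. For a large fixed integer $L$ and a small fixed $\delta$, the point $t=\pi LmA\sqrt n/|\sigma_1|$ lies in the range of \eqref{cramer}, and the integral there is bounded.

\bigskip
\noindent{\bf Example 2. (Binary signal.)} In Example 1 take $\lambda=1$, $\vartheta_0=0$ and $S(x)=\pm1$ on the two halves of the period. Then $J=h=1$, and $\sqrt n\Delta_n$ is a sum of $n$ independent copies of a symmetric integer valued variable of variance $1$ and span $1$. Esseen's expansion \cite[XVI.4]{Fe} gives, uniformly in $j\in\Z$,
$$
\mathbf P\{\sqrt n\Delta_n>j\}=\int_{(j+1/2)/\sqrt n}^\infty\nn(x)\dd x+o(n^{-1/2}).
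$$
So the test of exact size $\alpha$ has $\varpi_n\equiv\frac12-z\sqrt n+o(1)\pmod1$. If $\alpha\ne\frac12$, every $\varpi\in[0,1]$ is a limit point of $\varpi_n$. By Corollary~\ref{lat}, {\sl $r_n(u)$ converges for no $u>0$}. For instance, $G(1)\approx0.084$ for $\varpi=0$ and $G(1)\approx0.208$ for $\varpi=\frac12$, against the classical value $0.125$.

\bigskip
\noindent{\bf Example 3. (A resonance without a lattice.)} Let $\mathbb A_n=[0,n]$, $\vartheta_0=0$, $\ep=n^{-1/2}$ and
$$
S(\vartheta,x)=\exp\Bigl\{\vartheta\Bigl(1+\frac1{1+x}\Bigr)+\vartheta^2\cos2\pi x\Bigr\}.
$$
Here $\varphi_n\sim\ep$ and $\ell_{n,u}=uf_n+u^2\varphi_n^2\cos2\pi x$, so Theorem~\ref{iff}(ii) applies with $J=2$. The law of $\Delta_n$ is absolutely continuous apart from an atom of mass $e^{-n}$. Nevertheless $\psi_n(2\pi f_n/\varphi_n)\le2\pi^2\int_0^\infty(1+x)^{-2}\dd x$. Thus $2\pi$ is a resonance, and \eqref{classical} fails for all large $u$.

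\section{Third Order Efficiency}

The function $G$ also determines what any other test can achieve. By a {\sl tangent} we mean a supporting line of $G$ at a point $v>0$, or the line $u\mapsto G'(0+)u$. No tangent lies above a different one on the whole of $(0,\infty)$. For a sequence of tests put
$$
r_n(u,\phi_n)=\ep^{-2}\bigl(\beta_n(u,\tilde\phi_n)-\beta_n(u,\phi_n)\bigr).
$$
Let $\phi_n^v$ be the test of size $\alpha_n$ which rejects for large values of $\Delta_n+\frac v2\ep V_n$.

\begin{theorem}\label{complete}
Assume $\C_1$--$\C_3$ with $J>0$, and let $n$ run through a regular subsequence.
\begin{itemize}
\item[(i)] For any tests $\phi_n$ of size at most $\alpha_n$ there is a tangent $l$ such that
$$
\limsup r_n(u,\phi_n)\ge u\,\nn(u-z)\bigl(G(u)-l(u)\bigr)\quad\text{for all }u>0 .
$$
\item[(ii)] For every tangent $l$ there are tests of size $\alpha_n$ for which $r_n(u,\phi_n)$ converges to this bound for all $u>0$. If $l$ touches $G$ at a point $v>0$ where $G$ is differentiable, one can take $\phi_n=\phi_n^v$.
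\end{itemize}
\end{theorem}
\pf Define the gain over the score test by
$$
Q_n(u)=\frac{\beta_n(u,\phi_n)-\beta_n(u,\phi_n^*)}{\ep^2\,u\,\nn(u-z)},\qquad Q(u)=\liminf Q_n(u).
$$
By Theorem~\ref{main}, $r_n(u,\phi_n)=u\,\nn(u-z)(G(u)-Q_n(u))+o(1)$. In particular $Q\le G$.

(i) Since $\E(\phi_n-\phi_n^*)\le0$, the numerator of $Q_n(u)$ is at most $\E[(\phi_n-\phi_n^*)(Z_n(u)-k)]$ for every $k>0$. By \eqref{Zk},
$$
Q(u)\le\liminf\M_n[(\phi_n-\phi_n^*)\tilde R_n].
$$
Take $u_1,u_2>0$ and $0<\lambda<1$, and put $\bar u=\lambda u_1+(1-\lambda)u_2$. Let $R_{n,i}$ and $\tilde R_{n,i}$ correspond to $u_i$ and a common $y$, and let $\bar R_n=\lambda\tilde R_{n,1}+(1-\lambda)\tilde R_{n,2}$. Then
$$
\lambda Q(u_1)+(1-\lambda)Q(u_2)\le\lim\M_n\bigl[(\bar R_n)_+-\phi_n^*\bar R_n\bigr]=K(\bar u,y).
$$
The limit is found as in \eqref{tilde}. Namely, all the $R_{n,i}$ and $\tilde R_{n,i}$ have the sign of $Y_n$ when $|Y_n|>N_n=\max_i|R_{n,i}-Y_n|$, and $\lambda R_{n,1}+(1-\lambda)R_{n,2}-Y_n$ is of type $(\bar u,y)$. Minimizing over $y$ gives
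\begin{equation}\label{two}
\lambda Q(u_1)+(1-\lambda)Q(u_2)\le G(\bar u).
\end{equation}

If $Q\equiv-\infty$ there is nothing to prove. Otherwise consider the convex hull of $\{(u,t):u>0,\ t\le Q(u)\}$. Each of its points lies in a triangle with vertices in this set, hence on or vertically below a side of the triangle. By \eqref{two} the hull is disjoint from the open convex set $\{(u,t):u>0,\ t>G(u)\}$. A line separating the two sets cannot be vertical, so there is an affine $l_0$ with $Q\le l_0\le G$ on $(0,\infty)$. By \eqref{Gbound}, $G-l_0$ attains its minimum over $[0,\infty)$ at some $v$. Add this minimum to $l_0$ and, if $v=0$, raise the slope to $G'(0+)$. The result is a tangent $l\ge Q$.

(ii) Let $v_n\to v\ge0$ with $v_n>0$, and take $\phi_n=\phi_n^{v_n}$. Let $y_n$ be its critical value for the statistic $Y_n+v_nV_n/2$. As $\phi_n$ and $\phi_n^*$ have equal sizes, the affine function
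$$
l_n(u)=\M_n\bigl[(\phi_n-\phi_n^*)(Y_n+uV_n/2-y)\bigr]
$$
does not depend on $y$. We have $l_n(u)\le\M_n[T_n(uV_n/2-y)]$ for all real $u,y$, with equality at $(v_n,y_n)$. So $y_n$ minimizes the convex function $y\mapsto\M_n[T_n(v_nV_n/2-y)]$, which converges to $K(v,y)$ by Lemma~\ref{key}. It follows that $y_n$ is bounded, that $l_n(v_n)\to G(v)$, and that $\limsup l_n\le G$ on $\R$. Hence the coefficients of $l_n$ are bounded, and every limit point of $l_n$ is a supporting line of $G$ at $v$.

The tests $\phi_n$ and $\phi_n^*$ agree when $|Y_n|>N_n=\max(v_n|V_n|,\,2\sup_m|y_m|)$. Using \eqref{Zk} and Lemma~\ref{lin} with $U_n=I_n(b_{n,u})-uV_n/2$, we obtain for every $u>0$
$$
Q_n(u)=(1+o(1))\,\M_n[(\phi_n-\phi_n^*)\tilde R_n]=l_n(u)+o(1).
$$
With $v_n=v$ this settles the points of differentiability. The right tangent at $v\ge0$ and the left tangent at $v>0$ are limits of tangents at such points. They are attained by letting $v_n\to v$ slowly enough; this diagonal choice involves only the two coefficients of $l_n$. Any other tangent is a convex combination of two one-sided ones, and is attained by the same combination of tests. \qed

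\medskip
Under $\mathcal R$ the optimal losses are $Ju(u-v)^2\nn(u-z)/8$, $v\ge0$, the family known from the continuous i.i.d.\ theory \cite{PW,KA}. The score test is its member $v=0$. In general the score test has an optimal loss function if and only if $G'(0+)=0$. In the situation of Corollary~\ref{lat} with $0<\varpi<1$ it does not. There is then one sequence of tests of the same size whose power exceeds that of $\phi_n^*$ by
$$
\tfrac12\,\ep^2\,h\sqrt J\,\nn(z_\varpi)\,u^2\,\nn(u-z)+o(\ep^2)
$$
at every $u>0$.

\section{Appendix}

\noindent{\bf Proof of Lemma~\ref{lin}.} For any $W$,
$$
|W|\chi_{\{|Y_n|\le|W|\}}\le(2|W|-|Y_n|)_+=T_n(2W)+T_n(-2W).
$$
By Lemma~\ref{key}, $\M_n[|W_n|;|Y_n|\le|W_n|]$ is bounded for $W_n$ of any type, and tends to zero for type $(0,0)$. Summing over the sequences which define $N_n$, we get
\begin{equation}\label{Nb}
\M_n[N_n;|Y_n|\le N_n]=O(1).
\end{equation}
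The claim about $U_n$ now follows, since for each $\delta>0$
$$
|U_n|\chi_{\{|Y_n|\le N_n\}}\le\delta N_n\chi_{\{|Y_n|\le N_n\}}+|U_n|\chi_{\{|Y_n|\le|U_n|/\delta\}} .
$$

For the other claim we may enlarge $N_n$ so that $N_n\ge|R_n-Y_n|$. On $\{|Y_n|\le N_n\}$ we then have $|R_n|\le2N_n$. Fix $0<\delta<1$. Where $\ep N_n\le\delta$, we have $|\tilde R_n-R_n|\le C\delta N_n$, and by \eqref{Nb} this part contributes at most $C\delta$. Elsewhere $|\tilde R_n-R_n|\le C\ep^{-1}(1+\ep N_n+Z_n(u))$. It remains to show that, for $W_n=I_n(b_n)-y_n$ of any type,
\begin{equation}\label{tail}
\E\bigl[1+\ep|W_n|;\ \ep|W_n|>\delta\bigr]+\mathbf P_{\vartheta_u}\{\ep|W_n|>\delta\}=o(\ep^2).
\end{equation}

By \eqref{negl} there are $\delta_n\to0$ such that $b_n''=b_n\chi_{\{\ep|b_n|>\delta_n\}}$ satisfies $\|b_n''\|\to0$. With $b_n'=b_n-b_n''$,
$$
\E(\ep I_n(b_n'))^4\le\delta_n^2\ep^2\|b_n\|^2+3\ep^4\|b_n\|^4=o(\ep^2),\qquad\E(\ep I_n(b_n''))^2=o(\ep^2).
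$$
On $\{\ep|W_n|>\delta\}$ and for large $n$, one of $|I_n(b_n')|$, $|I_n(b_n'')|$ is at least $|W_n|/3$. There
$$
1+\ep|W_n|\le C_\delta\bigl[(\ep I_n(b_n'))^4+(\ep I_n(b_n''))^2\bigr],
$$
which bounds the first term of \eqref{tail}.

For the second term let $\mathbb B_n=\{|\ell_{n,u}|>1\}$. By $\C_3$, $(\nu_n+\nu_{n,u})(\mathbb B_n)=o(\ep^2)$. So with $\mathbf P_{\vartheta_u}$-probability $1-o(\ep^2)$ the process has no point in $\mathbb B_n$, and then
$$
W_n=\int_{\mathbb B_n^c}b_n\dd(X^{(n)}-\nu_{n,u})+\int_{\mathbb B_n^c}b_n(e^{\ell_{n,u}}-1)\dd\nu_n-\int_{\mathbb B_n}b_n\dd\nu_n-y_n .
$$
The nonrandom terms are bounded by the Cauchy--Schwarz inequality. Since $\nu_{n,u}\le e\,\nu_n$ on $\mathbb B_n^c$, the preceding moment bounds apply to the stochastic integral under $\mathbf P_{\vartheta_u}$. This proves \eqref{tail}. \qed

\bigskip
\noindent{\bf Comparison with the conditions of \cite{Fa}.} Besides \eqref{cramer} and the existence of $\lim\ep^{-2}J_n$, the hypotheses of \cite{Fa} include the following. In a right neighborhood of $\vartheta_0$ there are bounds $S\ge s_0(x)$ and $|\partial_\vartheta^jS|\le s_j(x)$ with
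\begin{equation}\label{D3}
\varphi_n^k\int\frac{s_1^k}{s_0^{k-1}}\dd x=O(\ep^{k-2}),\qquad
\varphi_n^{2j}\int\frac{s_j^2}{s_0}\dd x=O(\ep^{2j-2})
\end{equation}
for $k=2,3,4$ and $j=2,3$. Also, for $f\in\{f_n,\ell_{n,u}\}$ and $\nu\in\{\nu_n,\nu_{n,u}\}$,
\begin{equation}\label{B1}
\int|f|^5\dd\nu\le C\ep^3\Bigl(\int f^2\dd\nu\Bigr)^{5/2}.
\end{equation}
We check that these imply $\mathcal R$ and $\C_1$--$\C_3$.

A large multiple of a nonzero resonance would contradict \eqref{cramer}, so $\mathcal R$ holds. Condition $\C_1$ follows from \eqref{D3} with $k=3$.

Let $m\ge s_0$ be the smaller of $S(\vartheta_0,x)$ and $S(\vartheta_u,x)$, and let $b\le u\varphi_ns_1$ be the modulus of their difference. Their sum is $2m+b$, and $|f_n|+|\ell_{n,u}|\le C\varphi_ns_1/m$. By \eqref{D3} all the second moments in \eqref{B1} are therefore bounded, and
$$
\int(|f_n|+|\ell_{n,u}|)^5\dd(\nu_n+\nu_{n,u})=O(\ep^3).
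$$
This gives $\C_3$. It also shows that the integrals of $1$, $\ell_{n,u}^2$ and $f_n^4$ over $\mathbb B=\{|f_n|+|\ell_{n,u}|>\delta\}$ with respect to $\nu_n$ are $O(\ep^3)$.

Put $t=e^{\ell_{n,u}}-1$. Taylor's formula and \eqref{D3} give $\|t^2\|=O(\ep)$, $\|q_n\|=O(\ep)$, $\|t-uf_n\|=O(\ep)$ and
$$
\bigl\|t-uf_n-\tfrac12u^2(q_n+f_n^2)\bigr\|=O(\ep^2).
$$
By the Cauchy--Schwarz inequality $\int_{\mathbb B}t^2\dd\nu_n=O(\ep^{5/2})$. Hence the restriction of $\ell_{n,u}-t+u^2f_n^2/2$ to $\mathbb B$ has norm $o(\ep)$. Outside $\mathbb B$, for $\delta<1$, this function is bounded by $C\delta(t^2+|t-uf_n|)$, whose norm is at most $C\delta\ep$. Since $\delta$ is arbitrary,
$$
\|\ell_{n,u}-uf_n-\tfrac12u^2q_n\|=o(\ep).
$$
This is $\C_2$ with $\ep g_n=q_n-\langle q_n,f_n\rangle f_n$, and $\ep^2\|g_n\|^2=J_n$. (The second integral in the displayed definition of $J_n$ in \cite{Fa} has $S^3$ in place of $S^2$; the computation there leads to \eqref{Jn}.)

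Finally, \cite{Fa} compares a score test of size $\alpha+O(\ep^3)$ with the most powerful test of size $\alpha$. The maximal power is a concave function of the size with values in $[0,1]$, so it is Lipschitz near $\alpha$, uniformly in $n$. This difference of sizes therefore does not affect the loss, and Theorem~\ref{iff}(i) contains the main theorem of \cite{Fa}.

\end{document}
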